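# The Limits of Cutting Planes and Semidefinite Bounds for Quadratic Vehicle Routing with Random Costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Quadratic Capacitated Vehicle Routing Problem (QCVRP) charges a cost for each pair of consecutive edges. We study the lower bounds that convex relaxations give on random instances. These have $n$ unit-demand customers, $K$ vehicles of capacity $Q=n/K\ge n^{\delta}$ for a fixed $\delta\in(0,1)$, and independent costs uniform on $[0,1]$. The optimum tends to $1$, and the value of the basic three-index linear program tends to $1/e$. Our main theorem concerns any linear or semidefinite relaxation chosen independently of the costs, with at most $\exp(n^{1-\delta})$ variables and $\exp(n^{2-\delta})$ constraints, a matrix inequality being counted by its order. With probability tending to one, its value is at most $1/e+o(1)$. The exponents $1$ and $2$ are both best possible.

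**Key Words:** Quadratic capacitated vehicle routing problem, valid inequalities, extended formulations, semidefinite programming, integrality gap, probabilistic analysis.

## 1. Introduction

This article concerns lower bounds for the Quadratic Capacitated Vehicle Routing Problem (QCVRP) of Martinelli and Contardo [18]. Vehicles based at a depot serve a set of customers, and a route pays for each of its *q-edges*, that is, for each pair of consecutive edges. Such costs describe turns and changes of transportation mode. With one vehicle, the problem is the Quadratic Symmetric Traveling Salesman Problem (QSTSP) [9] with no charge for the turn at the depot.

Martinelli and Contardo strengthen a three-index formulation with ten classes of valid inequalities. Their average root gap is 2.2% on routing instances with angle penalties, but 19.1% on random instances. They propose further cutting planes and column generation as next steps. We ask how much these approaches, or semidefinite programming, can gain on random instances.

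Our model has $n$ unit-demand customers, $K$ vehicles of capacity $Q=n/K\ge n^\delta$, and independent uniform costs. In this model we make three contributions.

First, we consider all linear and semidefinite relaxations that do not depend on the costs and have at most $\exp(n^{1-\delta})$ variables and $\exp(n^{2-\delta})$ constraints. With high probability, such a relaxation gives a bound of at most $1/e+o(1)$. The number of constraints allowed is far larger than the number of solutions. In particular, the theorem covers every family of cuts, known or not, whose members can be described with $n^{2-\delta}$ bits.

Second, the optimum tends to $1$, and the three-index formulation without any cuts already has limiting value $1/e$. That formulation is therefore asymptotically optimal in the whole class, and its integrality gap tends to $e$.

Third, neither exponent can be raised. There is an exact formulation with $2^{O(n)}$ variables and constraints, and a family of $\exp(O(n^2\log^2 n))$ cuts that closes the gap asymptotically.

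The main proof cuts the routes into short blocks. We couple the costs with long lists of independent uniform blocks, each costing about $1/(en)$ per q-edge. A bound above $1/e$ certifies that no solution from a suitable family takes all its blocks from these lists. We show that such a certificate is very close to a sum of squares of functions of low degree in the blocks. At that degree it cannot exploit the requirement that all blocks be disjoint.

Section 2 reviews related work, and Section 3 gives the model and the theorems. Section 4 treats the optimum and the basic bound. Section 5 constructs the blocks and lists, and Section 6 the low-degree approximation. Section 7 proves the main theorem and its sharpness. Section 8 concludes.

## 2. Literature review

For linear costs, simple relaxations are often asymptotically exact on random instances. This holds for the assignment relaxation of the asymmetric TSP [13] and the 2-factor relaxation of the symmetric TSP [11], whose limiting value was found in [21]. It also holds for set-covering formulations of random Euclidean vehicle routing [4].

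For quadratic costs, polyhedral studies appear in [9, 18]. The closest probabilistic results concern tight Hamilton cycles in random hypergraphs, whose sharp threshold is $e/n$ [8, 20]. The constant $1/e$ for light paths comes from branching processes [14] and is familiar in mean-field models [1]. Our computation of the optimum adapts the planting argument of Mossel, Niles-Weed, Sun and Zadik [19], and uses a theorem of Frankston, Kahn, Narayanan and Park [10].

Lower bounds for arbitrary formulations begin with Yannakakis [22]. Lee, Raghavendra and Steurer [17] introduced the approximation of semidefinite certificates by low-degree sums of squares. Kothari, Meka and Raghavendra [16] proved weakly exponential bounds for linear relaxations of constraint satisfaction problems. Exponential bounds for semidefinite formulations have appeared recently [15, 23]. We do not use them, and we claim no priority for exponential semidefinite lower bounds as such.

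The work closest to our setting is that of Brown-Cohen and Raghavendra [6], on linear programs that refute random constraint satisfaction problems. Like them, we use pseudo-calibration [2]. Our induction with Schatten norms of exponent close to one is in the spirit of Ben-Aroya, Regev and de Wolf [3], and it rests on an inequality of Chen and Tropp [7].

What we add is the exact constant attainable by general relaxations of a random routing problem, together with separate, sharp exponents for the numbers of variables and constraints.

## 3. Mathematical formulation

### 3.1 Random instances

Let $V^+=\{1,\dots,n\}$ be the customers, $0$ the depot, and $V=V^+\cup\{0\}$. The set $E^q$ of q-edges consists of the triples $(i,j,k)$ of distinct nodes with *middle* $j\in V^+$. A triple is identified with its reverse.

Demands equal one and $n=KQ$, so every route visits exactly $Q$ customers. We identify a solution $T$ with its set of $n$ q-edges. For a vector $c$ we write $c(S)=\sum_{q\in S}c_q$ and $\mathrm{opt}(c)=\min_T c(T)$.

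Throughout, $\delta\in(0,1)$ is fixed and

$$n=KQ\to\infty,\qquad Q\ge n^\delta,\qquad (c_q)_{q\in E^q}\text{ independent and uniform on }[0,1].\tag{1}$$

The case $K=1$ is allowed. We write *whp* for "with probability tending to one". Implied constants may depend on $\delta$ and on a fixed $\varepsilon\in(0,1/2)$, and $n$ is taken large enough.

If $\omega,\omega'$ are independent vectors of independent exponential variables of rate one, we can generate the costs as

$$c_q=1-\exp\Big(-\min\Big\{\frac{\omega_q}{1-\varepsilon},\frac{\omega'_q}{\varepsilon}\Big\}\Big)\le\min\Big\{\frac{\omega_q}{1-\varepsilon},\frac{\omega'_q}{\varepsilon}\Big\}.\tag{2}$$

### 3.2 Relaxations

The *basic relaxation* has edge variables $x$ and q-edge variables $y$. It minimizes $c\cdot y$ subject to $y\ge0$ and

$$\sum_{i\ne j}x_{ij}=2\quad(j\in V^+),\qquad \sum_{j\in V^+}x_{0j}=2K,\tag{3}$$

$$x_{ij}=\sum_{k\ne i,j}y_{ijk}\quad(j\in V^+,\ i\in V\setminus\{j\}).\tag{4}$$

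These are the degree, fleet-size and linking constraints of [18]. The variables for routes with one or two customers are fixed at zero.

In general, a *relaxation with $N$ variables and order $R$* is a set

$$\mathcal R=\{u\in\mathbb R^N: M(u)\succeq0\},$$

where $M$ is an affine map into the real symmetric $R\times R$ matrices. The variables $y$ are among the coordinates of $u$. For every solution $T$, the set $\mathcal R$ must contain a point $u^T$ whose $y$-part is the incidence vector of $T$. It may depend on $n$ and $K$, but not on $c$. Its value is $\mathrm{val}_{\mathcal R}(c)=\inf_{u\in\mathcal R}c\cdot y$.

A system of $R$ linear inequalities is the case of diagonal $M$, and an equation counts as two inequalities. No efficient construction or separation algorithm is required.

**Theorem 1** *Assume (1). For each $n$, let $\mathcal R$ be a relaxation with at most $\exp(n^{1-\delta})$ variables and order at most $\exp(n^{2-\delta})$. Then, for every fixed $\varepsilon>0$, whp $\mathrm{val}_{\mathcal R}(c)\le 1/e+\varepsilon$.*

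**Theorem 2** *Assume (1). In probability, $\mathrm{opt}(c)$ tends to $1$ and the value of the basic relaxation tends to $1/e$.*

**Remark 1** We may decrease $\delta$, so suppose $\delta<1/2$. Theorem 1 applies to the basic relaxation strengthened simultaneously by the following.

- All valid inequalities of [18, Section 4] whose defining sets have total size at most $n^{3/2}$. There are $\exp(O(n^{3/2}\log n))$ of them. They include every triangle, odd-set, conflicting edges, capacity, lifted capacity, framed capacity and generalized large multistar inequality. The size condition restricts only combs, hypotours and blossoms.
- The Sherali–Adams and Lasserre hierarchies for this system, up to level $n^{1-2\delta}$.
- If $Q\le n^{1-2\delta}$, the set-partitioning formulation over all elementary routes, with any fixed family of $\exp(n^{2-2\delta})$ valid inequalities in the route variables.

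### 3.3 Three known results

A random set $J$ is *$\kappa$-spread* if $\mathbb P(S\subseteq J)\le\kappa^{-|S|}$ for every set $S$.

**Fact A** ([10, Theorem 1.7 and the remark after it]) *Let $J$ be a $\kappa$-spread random subset of a finite set, with $|J|\le\ell$. Give the elements independent exponential weights of rate one. The expected minimum weight of a set in the support of $J$ is at most an absolute constant times $\ell/\kappa$.*

**Fact B** (Kingman [14], for Poisson births) *Let every node of a rooted tree have one child for each arrival of its own independent Poisson process of rate one. The arrival time is the weight of the edge to that child. The minimum weight of a path from the root to depth $\ell$, divided by $\ell$, tends to $1/e$ almost surely.*

For $1<p\le2$ and a random positive semidefinite matrix $A$, let

$$H(A)=\mathbb E\operatorname{tr}A^p-\operatorname{tr}(\mathbb EA)^p.$$

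**Fact C** (Chen and Tropp [7]) *If $A$ is a bounded positive semidefinite function of independent variables $X_1,X_2$, then $H(A)\le\mathbb EH(A\mid X_1)+\mathbb EH(A\mid X_2)$.*

Since $H(A)=\mathbb EH(A\mid X_i)+H(\mathbb E[A\mid X_i])$, Fact C is equivalent to the case $W=2$ of

$$\sum_{k=1}^WH(\mathbb E[A\mid X_k])\le H(A)\qquad\text{for independent }X_1,\dots,X_W.\tag{5}$$

The general case follows by induction, grouping $X_2,\dots,X_W$ into one variable.

## 4. The optimum and the basic bound

### 4.1 The optimal value

Let $S$ be a subset of a solution. A *run* of $S$ is a maximal subset whose middles are consecutive customers of one route.

**Lemma 1** *If $S$ has $k$ q-edges and $r$ runs, then a uniformly random solution $T$ satisfies*

$$\mathbb P(S\subseteq T)\le\min\{(6/n)^k,\ 2^r(e/n)^{k+r-2K}\}.$$

**Proof.** Generate $T$ by cutting a uniform permutation of $V^+$ into $K$ equal parts. Suppose $S$ uses $h$ edges between customers, forming $j\le\min\{h,r\}$ paths. The ends of all these edges are adjacent in the permutation with probability

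$$2^j\frac{(n-h)!}{n!}\le2^j(e/n)^h.$$

The runs use $k+r$ distinct edges, of which at most $2K$ meet the depot. This gives the second bound.

A route from which $S$ takes $k'<Q$ q-edges contributes at least $k'$ to $h$. A complete route contributes $Q-1$. Hence $h\ge k(1-1/Q)$, and the first bound follows from $2e<6$ and $n^{1/Q}\to1$. □

**Proposition 1** *Under (1), $\mathrm{opt}(c)\to1$ in probability.*

**Proof.** A sum of $r$ independent uniform variables is at most $t$ with probability at most $t^r/r!$. There are at most $n!$ solutions, so $\mathbb P(\mathrm{opt}(c)\le1-\varepsilon)\le(1-\varepsilon)^n$.

For the upper bound, use (2) and take a uniform solution $T$ independent of $\omega$. Obtain $\omega^*$ from $\omega$ by replacing the entries on $T$ with independent exponential variables of rate $\beta=n/(1+\varepsilon)$. The law of $\omega^*$ has the following density with respect to that of $\omega$, where $T''$ is a uniform solution:

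$$Z(w)=\mathbb E_{T''}\prod_{q\in T''}\beta e^{-(\beta-1)w_q}.$$

In particular, $\mathbb P(Z(\omega^*)\le1/n)\le1/n$.

Draw $T'$ from the conditional law of $T$ given $\omega^*$, using fresh randomness. The pairs $(\omega^*,T')$ and $(\omega^*,T)$ have the same law. Hence whp

$$\omega(T'\setminus T)\le\omega^*(T')\le1+2\varepsilon.\tag{6}$$

We claim that $|T\cap T'|\le\zeta n$ whp, for every fixed $\zeta>0$. Consider the part of $Z(\omega^*)$ contributed by solutions $T''$ with $|T\cap T''|>\zeta n$. Given $T$ and the entries of $\omega^*$ on $T$, its expectation is at most

$$\sum_{S\subseteq T,\ |S|>\zeta n}\mathbb P(S\subseteq T'')\,\beta^{|S|}e^{-(\beta-1)\omega^*(S)}.\tag{7}$$

By Lemma 1, the sets with at least $n/\sqrt{\log n}$ runs contribute at most

$$(4e)^n(e/n)^{n/\sqrt{\log n}-2K}\le e^{-n}.$$

There are only $e^{o(n)}$ other sets. By Chernoff's bound, whp all of them satisfy $(\beta-1)\omega^*(S)\ge(1-\varepsilon/2)|S|$. Since $K\log n=o(n)$, each then contributes at most

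$$e^{o(n)}\big(e^{\varepsilon/2}/(1+\varepsilon)\big)^{|S|}=e^{-\Omega(n)}.$$

Thus (7) is exponentially small whp. Markov's inequality and the lower bound on $Z(\omega^*)$ prove the claim.

Consequently, whp $\omega$ is such that (6) and $|T\cap T'|\le\zeta n$ hold together with conditional probability at least $1/2$. Fix such an $\omega$ and condition on both events. Because $T$ was independent of $\omega$, Lemma 1 shows that $T\cap T'$ is now $(n/12)$-spread.

By Fact A, some pair $(T,T')$ in the support has $\omega'(T\cap T')\le\varepsilon^2$, except with probability $O(\zeta/\varepsilon^2)$. For this pair, (2) gives

$$c(T')\le\frac{1+2\varepsilon}{1-\varepsilon}+\varepsilon.$$

Let $\zeta$ and then $\varepsilon$ tend to zero. □

### 4.2 The basic relaxation

**Proposition 2** *Under (1), whp the basic relaxation has value at least $1/e-\varepsilon$.*

**Proof.** Let $\ell=\lceil\log^2n\rceil$ and $\theta=(1-\varepsilon)/(e(n+1))$. A *segment* of length $r\le\ell$ is a sequence $v_0,\dots,v_{r+1}$ such that:

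- consecutive triples are q-edges;
- the first $r$ undirected edges are distinct;
- either $r=\ell$, or the last edge repeats an earlier one.

Its $r$ q-edges are distinct. Indeed, only the last could be a repeat. That would force $\{v_r,v_{r+1}\}=\{v_{r-2},v_{r-1}\}$, although $v_{r-2},v_{r-1},v_r$ are distinct.

Call the segment *light* if it costs at most $\theta r$. This has probability at most $(\theta r)^r/r!\le(e\theta)^r$. There are at most $(n+1)^{\ell+2}$ segments of length $\ell$, and at most $2r(n+1)^r$ of length $r$ with a repeated edge. The expected total length of all light segments is therefore at most

$$\ell(n+1)^2(1-\varepsilon)^\ell+\sum_r2r^2(1-\varepsilon)^r=O(1).$$

So whp at most $\sqrt n$ customers are middles of q-edges in light segments.

Let $(x,y)$ be feasible. On the ordered pairs of nodes, send flow $y_{ijk}/2$ from $(i,j)$ to $(j,k)$ at unit cost $c_{ijk}$. By (3)–(4), the flow is conserved at pairs of customers, and $K$ units start at pairs $(0,j)$. The arcs with a given middle carry total flow one. The total cost is $c\cdot y$.

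Decompose the flow into cycles and into paths of total weight $K$. Cut each path greedily into segments, leaving fewer than $\ell$ arcs. Do the same with each cycle, after traversing it $t$ times and dividing its weight by $t$. Discard the leftover arcs and the light segments, and let $t\to\infty$. This gives

$$c\cdot y\ge\theta(n-K\ell-\sqrt n)=(1-\varepsilon)/e-o(1).\qquad\square$$

Theorem 2 follows from Propositions 1 and 2 and from Theorem 1 applied to the basic relaxation.

## 5. Blocks and lists

### 5.1 Layouts

Put $\gamma=\delta/10$, $g=\lceil2/\gamma\rceil$ and $b=\lfloor Q/n^\gamma\rfloor$. Write $Q-g(b+1)=bL+r_0$ with integers $L$ and $0\le r_0<b$.

Divide the $Q$ positions of each route into $b+1$ *gaps* alternating with $b$ *blocks*. Each block has $L$ positions. Exactly $r_0$ gaps have $g+1$ positions, and the others have $g$. There are $m=Kb$ blocks in total, and

$$L\sim n^\gamma,\qquad m\sim n^{1-\gamma},\qquad 0\le n-mL=O(m).$$

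We also set

$$\Sigma=(V^+)^L,\qquad W=\lceil n^{1-\gamma/2}\rceil,\qquad D=2\lceil n^{1-2\gamma}\rceil.$$

Elements of $\Sigma$ are *words*. A word $z$ with distinct letters is *proper*. We then write $c(z)$ and $\omega(z)$ for the sums over its $L-2$ q-edges.

A *layout* assigns the customers bijectively to the positions. We denote both the layout and its solution by $T$. Its blocks are proper words $B_1,\dots,B_m$. The q-edges that do not lie inside a block are its *joints*, and they form the set $J(T)$. Thus

$$c(T)=c(J(T))+\sum_{i=1}^mc(B_i).\tag{8}$$

### 5.2 Cheap lists

**Lemma 2** *The vector $\omega$ can be coupled with $mW$ independent uniform words so that whp every proper word $z$ among them satisfies $\omega(z)\le(1/e+\varepsilon)L/n$.*

**Proof.** Put $\varepsilon_0=\varepsilon/10$. The minimum in Fact B is at most a sum of $\ell$ independent exponential variables, so the convergence also holds in mean. By monotone convergence, we can fix constants $\ell,\Delta$ with the following property. If only the first $\Delta$ children of each node are kept, the lightest path to depth $\ell$ has mean weight at most $(1/e+\varepsilon_0)\ell$.

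*The costs.* For each triple in $(V^+)^3$, taken up to reversal, prepare an infinite stack of Poisson processes of rate $1/n$, all independent. Let $t_{qk}$ be the first arrival of process $k$ in stack $q$. Put $\alpha_1=1-\varepsilon_0$ and $\alpha_k=\varepsilon_02^{1-k}$ for $k\ge2$. For q-edges that avoid the depot, define

$$\omega_q=\inf_k\frac{t_{qk}}{n\alpha_k}.\tag{9}$$

These are independent exponential variables of rate $\sum_k\alpha_k=1$. The remaining entries of $\omega$ are generated independently.

*The words.* We grow a forest whose nodes are labeled by customers. To *expand* a node labeled $j$ whose parent is labeled $i$, take the first unused process from each stack $(i,j,h)$, $h\in V^+$. The first $\Delta$ arrivals in their superposition become the children. Each child receives the corresponding label $h$, and its edge receives the arrival time as its weight. Given the past, these labels are independent and uniform. They are also independent of the times, which are those of a Poisson process of rate one.

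To generate a word, start with a new parent and child carrying independent uniform labels. From the child, grow a tree of depth $\ell$ in breadth-first order, and move to the end of its lightest path. Do this $\lceil L/\ell\rceil$ times in all, and output the first $L$ labels of the resulting path.

The paths are selected using weights only, so the $mW$ words are independent and uniform. Nodes are expanded in their order of creation. The forest has $N_0=\Theta(n^{2-\gamma/2})$ nodes and maximum degree $\Delta+1$.

Call an edge *stale* if an earlier edge carries the same unordered pair of labels. The following statements hold whp.

i. Every selected path has weight at most $(1/e+2\varepsilon_0)L$, and every edge has weight at most $\log^2n$. Both follow from exponential tail bounds and a union bound.

ii. Every pair of labels occurs on $O(1)$ edges. Among any $(2\Delta+2)r$ edges, some $r$ are node-disjoint. The probability that some pair occurs on $r$ disjoint edges is at most $n^2(2N_0/n^2)^r$. This tends to zero for fixed $r>4/\gamma$.

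iii. Every selected path has at most $Ln^{-\gamma/4}$ stale edges. To see this, condition on the weights and reveal the labels in order. Whp no label ever occurs more than $2N_0/n$ times. Until that happens, each new edge is stale with conditional probability $O(n^{-\gamma/2})$. Comparison with a binomial variable bounds the failure probability for one path, up to that time, by $\exp(-\Omega(Ln^{-\gamma/4}))$.

Consider three consecutive labels $i,j,h$ of a proper output word, generated with process $k$ of their stack. Every earlier use of this stack expanded an earlier node labeled $j$ with a parent labeled $i$ or $h$. So $k=O(1)$ by ii, and $k=1$ unless one of the two edges is stale. By (9), i and iii,

$$n\,\omega(z)\le\frac{1/e+2\varepsilon_0}{1-\varepsilon_0}L+O(Ln^{-\gamma/4}\log^2n)\le(1/e+\varepsilon)L.\qquad\square$$

We arrange these words in $m$ *lists* $X_i=(X_{i1},\dots,X_{iW})$. The vector $\omega'$ is independent of $\omega$ and of the lists.

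### 5.3 Cheap joints

**Lemma 3** *There is a constant $C\ge1$ such that, whp over $\omega'$, some distribution $\nu$ on layouts has the following properties. Every layout in its support satisfies $\omega'(J(T))\le\varepsilon^2$. For all $S\subseteq\{1,\dots,m\}$ with $|S|\le D$ and all words $z_i$,*

$$\nu(B_i=z_i\text{ for all }i\in S)\le(C/|\Sigma|)^{|S|}.\tag{10}$$

**Proof.** Call the first two and last two positions of each block *terminal*. Fix the customers in these $4m$ positions, and call the other customers *free*. Fill the gaps with a uniform injection into the free customers. This determines the set $J$ of joints, which has size $O(m)$. We first show that $J$ is $\Omega(n^{g/(g+2)})$-spread.

Take a set of q-edges that lies in $J$ for some filling. Divide it into connected classes, two q-edges being adjacent if they share a free customer. Every joint contains a free customer and meets only one gap. In any filling that contains the set, the free customers of a class therefore occupy an interval of one gap. Suppose the class has $k$ q-edges and $v$ free customers.

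- If the class contains a terminal customer, its gap is determined, and its free customers have $O(1)$ placements. An end of the interval that is followed by another gap position cannot be a middle. Hence $k\le v$, unless the interval is the whole gap, in which case $v\ge g$ and $k\le v+2$. In both cases $v\ge kg/(g+2)$.
- Otherwise there are $O(m)$ placements. Some end of the interval is not next to the depot, and that end is not a middle. Hence $v\ge k+1$.

A prescribed placement of $v$ free customers in total has probability at most $(2/n)^v$. Each class thus contributes a factor $O(n^{-kg/(g+2)})$, as claimed.

By Fact A, the best filling has expected weight $O(mn^{-g/(g+2)})=o(1)$. By Markov's inequality, whp at least half of the terminal assignments admit a filling with $\omega'(J)\le\varepsilon^2$.

To sample from $\nu$, choose one of these assignments uniformly and use a fixed such filling for it. Then assign the remaining $n'=m(L-4)=n-O(m)$ customers uniformly to the remaining positions. The probability in (10) is at most $2(n'-DL)^{-L|S|}$. Since $n'-DL=n(1-O(1/L))$, the bound follows. □

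## 6. Low-degree approximation

### 6.1 Planting words in the lists

For $z\in\Sigma$, let

$$\Lambda_i(z)=\frac{|\Sigma|}{W}\,|\{k:X_{ik}=z\}|.$$

For a bounded random scalar or matrix $A$, define a function on $\Sigma^m$ by

$$\bar A(z_1,\dots,z_m)=\mathbb E\Big[A\prod_{i=1}^m\Lambda_i(z_i)\Big].$$

This is the mean of $A$ when each $z_i$ is planted at a random place in list $i$. It does not change if $A$ is replaced by its conditional expectation given the lists.

Give $\Sigma$ the uniform measure, and fix a real orthonormal basis $\chi_0=1,\chi_1,\dots,\chi_{|\Sigma|-1}$. A function $f$ on $\Sigma^m$ expands in the products $\prod_i\chi_{\alpha_i}(z_i)$. Let $f_S$ be the part with $\{i:\alpha_i\ne0\}=S$, and call $|S|$ its *degree*. The function $f_S$ depends only on the coordinates in $S$. It is an alternating sum of $2^{|S|}$ conditional expectations of $f$. We write $\|f\|_2^2$ for the mean squared Frobenius norm.

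Each $\Lambda_i$ has average one over $\Sigma$, so

$$\bar A_S(z)=\mathbb E\Big[A\prod_{i\in S}(\Lambda_i(z_i)-1)\Big].\tag{11}$$

The variables $\prod_{i\in S}\big(W^{-1/2}\sum_k\chi_{\alpha_i}(X_{ik})\big)$, with all $\alpha_i\ne0$, are orthonormal. For a random scalar $h$, Bessel's inequality therefore gives

$$\sum_SW^{|S|}\|\bar h_S\|_2^2\le\mathbb Eh^2.\tag{12}$$

### 6.2 Square roots of planted matrices

We need a decay like (12) for a square root of $\bar A$. Let $1<p\le2$ and $\lambda\ge1$ satisfy

$$p\lambda^p\le(p-1)W.\tag{13}$$

Put $v(z)=(1,\lambda^{-1/2}\chi_1(z),\dots,\lambda^{-1/2}\chi_{|\Sigma|-1}(z))^\top$.

**Lemma 4** *Assume (13), and let $A$ be a positive semidefinite function of a single list. There is a matrix $G\succeq0$ such that*

$$\bar A(z)=(v(z)\otimes I)^\top G\,(v(z)\otimes I)\quad(z\in\Sigma),\qquad\operatorname{tr}G^p\le\mathbb E\operatorname{tr}A^p.$$

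**Proof.** Let $\sigma=\mathbb EA=\mathbb E_z\bar A(z)$, and expand $U(z)=\bar A(z)^{1/2}=\sum_\alpha\chi_\alpha(z)U_\alpha$. Set

$$P=[\,U_0,\ \sqrt\lambda U_1,\ \dots,\ \sqrt\lambda U_{|\Sigma|-1}\,],\qquad G=P^\top P.$$

Since $P(v(z)\otimes I)=U(z)$, the identity for $\bar A$ holds.

Let $Y=\sum_{\alpha\ne0}U_\alpha^2=\sigma-U_0^2$. Then

$$0\preceq Y\preceq\sigma,\qquad Y\preceq Y+(U_0-\sigma^{1/2})^2=\mathbb E_z(U(z)-\sigma^{1/2})^2.\tag{14}$$

The matrix $G$ has the same nonzero eigenvalues as $\Gamma=PP^\top=\sigma+(\lambda-1)Y$, and $\Gamma\preceq\lambda\sigma$. The trace of the $p$-th power is convex, and $t\mapsto t^{p-1}$ is operator monotone. Hence

$$\operatorname{tr}G^p-\operatorname{tr}\sigma^p\le p(\lambda-1)\operatorname{tr}(\Gamma^{p-1}Y)\le p\lambda^p\operatorname{tr}(\sigma^{p-1}Y).\tag{15}$$

For scalars $s,t\ge0$ we have

$$t^p-s^p-ps^{p-1}(t-s)\ge(p-1)s^{p-1}(\sqrt t-\sqrt s)^2.\tag{16}$$

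By homogeneity and continuity, it suffices to check $s=1$ and $t>0$. That case follows from $t^p\ge t+(p-1)t\ln t$ and $t\ln t\ge2t-2\sqrt t$.

Apply (16) to each eigenvalue $s$ of $\sigma$ and each eigenvalue $t$ of $\bar A(z)$. Sum the results, weighted by the squared inner products of the corresponding orthonormal eigenvectors. This yields

$$\operatorname{tr}\bar A(z)^p-\operatorname{tr}\sigma^p-p\operatorname{tr}\big(\sigma^{p-1}(\bar A(z)-\sigma)\big)\ge(p-1)\operatorname{tr}\big(\sigma^{p-1}(U(z)-\sigma^{1/2})^2\big).$$

Averaging over $z$ and using (14), we obtain

$$H(\bar A)\ge(p-1)\operatorname{tr}(\sigma^{p-1}Y).$$

Finally, $\bar A(z)$ is the average of the $W$ matrices $\mathbb E[A\mid X_{1k}=z]$, each of which has mean $\sigma$. Convexity and (5) give $H(\bar A)\le H(A)/W$. Substituting into (15),

$$\operatorname{tr}G^p\le\operatorname{tr}\sigma^p+\frac{p\lambda^p}{(p-1)W}H(A)\le\mathbb E\operatorname{tr}A^p.\qquad\square$$

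**Proposition 3** *Assume (13). Let $A$ be a random positive semidefinite matrix of order $R$ with $\operatorname{tr}A\le\tau$. Then $\bar A=U^\top U$ for a matrix-valued function $U$ on $\Sigma^m$ satisfying, for every $d$,*

$$\sum_{|S|=d}\|U_S\|_2^2\le\tau\,\lambda^{-d}\big(R\,m^d|\Sigma|^d\big)^{p-1}.$$

**Proof.** We may assume that $A$ is a function of the lists. Apply Lemma 4 to $X_1$, for each value of the other lists. This gives a positive semidefinite function $G_1$ of $X_2,\dots,X_m$ with $\mathbb E\operatorname{tr}G_1^p\le\mathbb E\operatorname{tr}A^p$. Apply the lemma to $G_1$ and $X_2$, and continue through all the lists.

The identity in Lemma 4 is linear in $G$, so it commutes with planting in the other lists. We end with a constant matrix $G\succeq0$ such that $\operatorname{tr}G^p\le\tau^p$ and $\bar A=U^\top U$, where

$$U(z)=G^{1/2}\big(v(z_m)\otimes\dots\otimes v(z_1)\otimes I\big).$$

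The rows of $G$ are indexed by $(\alpha_m,\dots,\alpha_1)$ and a row of $A$. Let $\Pi_d$ be the coordinate projection onto the indices with exactly $d$ nonzero $\alpha_i$. Its rank is at most $Rm^d|\Sigma|^d$. By orthonormality and Hölder's inequality,

$$\sum_{|S|=d}\|U_S\|_2^2=\lambda^{-d}\operatorname{tr}(\Pi_dG)\le\lambda^{-d}(\operatorname{rank}\Pi_d)^{1-1/p}\,\tau.$$

The claim follows since $1-1/p\le p-1$. □

**Remark 2** The order enters only through $R^{p-1}$, and we will take $p-1$ to be nearly $1/n$. This is why Theorem 1 can allow so many more constraints than variables.

### 6.3 A pseudo-expectation

Fix $\omega'$ and $\nu$ as in Lemma 3. Draw $T$ from $\nu$, independently of $\omega$ and the lists. For a bounded function $F$ of $\omega$, the lists and $T$, define

$$\widetilde{\mathbb E}F=\sum_{|S|\le D}\mathbb E\Big[F\prod_{i\in S}(\Lambda_i(B_i)-1)\Big].$$

This linear functional imitates the situation in which every block belongs to its list.

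**Proposition 4** *Let the scalar $h$ and the matrix $A$ be functions of $\omega$ and the lists.*

i. *If $|h|\le1$, then $\widetilde{\mathbb E}h=\mathbb Eh+o(1)$, uniformly in $h$.*

ii. *If $|h|\le\tau$, and $h=0$ whenever the word $z$ occurs in $X_i$, then $|\widetilde{\mathbb E}(h\,\mathbf 1[B_i=z])|\le\tau e^{-D}$.*

iii. *Suppose $A\succeq0$ has order $R\le\exp(n^{2-\delta})$ and trace at most $\tau$. If $0\preceq M_T\preceq I$ depends only on $T$, then $\widetilde{\mathbb E}\operatorname{tr}(AM_T)\ge-\tau e^{-D}$.*

**Proof.** Write $B=(B_1,\dots,B_m)$. By (10), (12) and the Cauchy–Schwarz inequality, for $d\le D$,

$$\sum_{|S|=d}\mathbb E_T|\bar h_S(B)|\le(C^2m/W)^{d/2}(\mathbb Eh^2)^{1/2}.\tag{17}$$

Since $m/W\to0$, statement i follows from (11) by summing over $1\le d\le D$.

In ii, we have $\Lambda_i(B_i)-1=-1$ wherever the integrand is nonzero. The terms for $S$ and $S\cup\{i\}$ therefore cancel when $i\notin S$ and $|S|<D$. Only sets of size $D$ remain, and (17) gives the bound.

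For iii, take

$$\lambda=n^{5\gamma},\qquad p=1+n^{6\gamma-1}.$$

Condition (13) holds because $p\lambda^p\sim n^{5\gamma}$ and $(p-1)W\ge n^{11\gamma/2}$. As $\gamma=\delta/10<1/10$, we also have

$$(m|\Sigma|)^{p-1}\le2,\qquad R^{p-1}\le\exp(n^{1-4\gamma})=e^{o(D)}.$$

Let $U$ be given by Proposition 3, and let $U'$ be its part of degree at most $D/2$. Then

$$\|U'\|_2^2\le\|U\|_2^2=\mathbb E\operatorname{tr}A\le\tau,\qquad\|U-U'\|_2^2\le\tau e^{o(D)}(2/\lambda)^{D/2}.$$

Put $f=\bar A-U'^\top U'=(U-U')^\top U+U'^\top(U-U')$. Its nuclear norm, denoted $\|\cdot\|_*$, satisfies

$$\mathbb E_z\|f(z)\|_*\le2\|U\|_2\|U-U'\|_2\le\tau e^{o(D)}(2/\lambda)^{D/4}.$$

Since $U'^\top U'$ has degree at most $D$, equation (11) gives

$$\widetilde{\mathbb E}\operatorname{tr}(AM_T)=\mathbb E_T\operatorname{tr}\big(U'(B)^\top U'(B)M_T\big)+\sum_{|S|\le D}\mathbb E_T\operatorname{tr}\big(f_S(B)M_T\big).$$

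The first term is nonnegative. By (10), each term of the sum has absolute value at most $(2C)^D\,\mathbb E_z\|f(z)\|_*$. There are at most $(em/D)^D$ terms, and $m/D=O(n^\gamma)$. Their total has absolute value at most

$$\tau\,\big(O(n^\gamma)\,n^{-5\gamma/4}\big)^D\le\tau e^{-D}.\qquad\square$$

## 7. Arbitrary relaxations

### 7.1 Dual certificates

The next lemma combines the usual factorization from duality with a rescaling, in the spirit of [5]. It is important that its trace bound does not involve the order.

**Lemma 5** *Let $\mathcal R$ have $N$ variables and order $R$. There are matrices $0\preceq M_T\preceq I$ of order at most $R$, independent of $c$, with the following property. Whenever $c\in[0,1]^{E^q}$ and $0\le t\le\mathrm{val}_{\mathcal R}(c)$, there are $a\in[0,n]$ and $A\succeq0$ with $\operatorname{tr}A\le n(N+1)$ such that*

$$c(T)-t=a+\operatorname{tr}(AM_T)\quad\text{for every solution }T.\tag{18}$$

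**Proof.** Let $\mathcal A$ be the affine hull of the points $u^T$, of dimension $k\le N$. Among these points choose the vertices $u_0,\dots,u_k$ of a simplex of maximum volume, and let $\bar u$ be its barycenter. By maximality, every $u^T$ has barycentric coordinates in $[-1,1]$. Hence

$$0\preceq M(u^T)\preceq\sum_iM(u_i)=(k+1)M(\bar u).$$

The kernel of $M(\bar u)$ lies in the kernel of every $M(u_i)$, and so of every $M(u)$ with $u\in\mathcal A$. Restrict $M$ to $\mathcal A$, remove this kernel, and apply a congruence so that $M(\bar u)=I$.

Let $t'\in[t,n]$ be the infimum of $c\cdot y$ over $\mathcal R\cap\mathcal A$. This program is strictly feasible at $\bar u$. Semidefinite duality therefore gives $A'\succeq0$ with

$$c\cdot y-t'=\operatorname{tr}(A'M(u))\quad\text{for all }u\in\mathcal A.$$

Evaluating at $\bar u$ shows that $\operatorname{tr}A'\le n$. Take $a=t'-t$, $A=(k+1)A'$ and $M_T=M(u^T)/(k+1)$. □

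We choose $A'$ of least Frobenius norm, so that the certificate is a measurable function of $c$.

### 7.2 Proof of Theorem 1

Generate the costs by (2), with $\omega$ coupled to the lists by Lemma 2. Fix $\omega'$ and $\nu$ as in Lemma 3. Put

$$\theta=\frac{(1/e+\varepsilon)L}{(1-\varepsilon)n},\qquad t=m\theta+2\varepsilon,\qquad c'_q=\min\{1,\omega'_q/\varepsilon\}.$$

Then $c\le c'$, and $c'(J(T))\le\varepsilon$ on the support of $\nu$.

Let $\mathcal G$ be the event that $\mathrm{val}_{\mathcal R}(c)\ge t$ and that every proper listed word costs at most $\theta$. The second condition holds whp by Lemma 2. We show that $\mathbb P(\mathcal G)\to0$.

On $\mathcal G$, equations (8) and (18) give the following identity for every layout $T$, where $z$ ranges over proper words:

$$\begin{aligned}-\varepsilon={}&a+\operatorname{tr}(AM_T)+\big(\varepsilon-c'(J(T))\big)+\sum_q(c'_q-c_q)\,\mathbf 1[q\in J(T)]\\&+\sum_{i,z}(\theta-c(z))\,\mathbf 1[z\in X_i]\,\mathbf 1[B_i=z]\\&+\sum_{i,z}(\theta-c(z))\,\mathbf 1[z\notin X_i]\,\mathbf 1[B_i=z].\end{aligned}\tag{19}$$

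Multiply (19) by $\mathbf 1_{\mathcal G}$ and apply $\widetilde{\mathbb E}$. Proposition 4.iii applies to the trace term. Every other term on the first two lines is a nonnegative function of $\omega$ and the lists times a $[0,1]$-valued function of $T$. So Proposition 4.iii applies to it with order one. Proposition 4.ii applies to every term on the last line.

There are $O(n^3+m|\Sigma|)=e^{o(D)}$ terms. For each of them we may take $\tau=n(N+1)=e^{o(D)}$. Therefore

$$-\varepsilon\,\widetilde{\mathbb E}\mathbf 1_{\mathcal G}\ge-e^{-D+o(D)}.$$

By Proposition 4.i, $\mathbb P(\mathcal G)=o(1)$, uniformly over the admissible $\omega'$. Since $mL\le n$, we conclude that whp

$$\mathrm{val}_{\mathcal R}(c)<\frac{1/e+\varepsilon}{1-\varepsilon}+2\varepsilon.$$

As $\varepsilon$ is arbitrary, the theorem follows. □

### 7.3 Sharpness of the exponents

**Proposition 5** *There is a linear relaxation with $2^{O(n)}$ variables and constraints whose value is always $\mathrm{opt}(c)$. There is also a linear relaxation in the variables $y$ alone, with $\exp(O(n^2\log^2n))$ constraints, whose value tends to $1$ in probability under (1).*

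**Proof.** For the first statement, use the dynamic program of Held and Karp [12]. Its states record the visited customers and the last two nodes. The number of visited customers determines when a vehicle returns to the depot. Solutions correspond to paths in an acyclic network of size $2^{O(n)}$, and its unit flows give an exact formulation.

For the second, put $\mu=2\ln n/n$ and round the costs down to

$$\hat c_q=\min\{\mu,\ \lfloor n^2c_q\rfloor/n^2\}.$$

Since $|E^q|\le n^3/2$, whp at most $2n^2\ln n$ entries of $\hat c$ are below $\mu$. There are $\exp(O(n^2\log^2n))$ rounded vectors $w$ with this property. For each one, impose the valid inequality $w\cdot y\ge\mathrm{opt}(w)$. Impose also $y\ge0$. Whp the resulting value is at least $\mathrm{opt}(\hat c)$.

We have $\mathbb Ee^{-n\hat c_q}\le e^{1/n}/n+n^{-2}\le(1+3/n)/n$. Hence

$$\mathbb P(\mathrm{opt}(\hat c)\le1-\varepsilon)\le n!\,e^{(1-\varepsilon)n}\,e^3n^{-n}\to0.$$

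Proposition 1 gives the matching upper bound. □

## 8. Concluding remarks

Under (1), the degree and linking constraints of the three-index formulation certify a fraction $1/e$ of the optimum. Cutting planes, extended formulations and semidefinite constraints do not improve this fraction within the size limits of Theorem 1. In the gap measure of [18], the root gap tends to $1-1/e\approx63\%$ for every such strengthening.

The results are asymptotic and concern relaxations fixed before the costs are drawn. They allow adaptive separation from a fixed family of cuts. They do not cover unrestricted branching, cost-dependent elimination of variables, or algorithms that use no relaxation.

Three questions remain. The first is whether branch-and-cut needs exponentially many nodes to certify a bound above $1/e+\varepsilon$ in this model. The second is the best attainable bound when $Q=n^{o(1)}$. The third is whether a similar barrier holds for reload costs with many random colors, where the gaps observed in [18] grow with the number of colors.
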